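# Sharp estimates on compressed normalized neural networks with Gaussian inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A normalized network computes $\sum_j c_je^{-B|x-a_j|}/\sum_j e^{-B|x-a_j|}$. We ask how many of its neurons are needed when $|c_j|\le1$, the input is standard Gaussian in $\mathbb R^d$, and the error is mean square. Put $I=\frac d2\ln(1+B^2/d)$ and fix $\eta>0$. As $I\to\infty$, every such network, however wide, is reproduced with vanishing error by $e^{(1+\eta)I}$ of its own neurons, suitably reweighted. In the worst case, no linear compression to dimension $e^{(1-\eta)I}$ achieves this, and no estimator achieves it from that many samples. For softmax layers with affine scores and keys of norm at most $B$, the same holds with $I=\frac d2\ln\frac{1+\sqrt{1+4B^2/d}}2$. For the latter layers we also determine the dimension-free compression error and minimax excess error, up to factors depending only on $\eta$, when $B\ge1$ and the number of neurons or samples is at least $e^{(1+\eta)B^2/2}$.

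**Keywords:** Regression learning; Normalized neural networks; Compression; Softmax attention

## 1. Introduction

Error bounds for neural network regression usually begin by replacing a wide network with a narrow one. For sigmoidal networks with $\ell_1$-bounded output weights, sampling $k$ neurons gives squared error $O(1/k)$, whatever the width and the dimension (Barron, 1993). This argument does not apply to normalized networks, where every activation contains all $n$ neurons in its denominator.

Two approaches are available for such networks.

(1) **Random projection.** Following Maillard and Munos (2009), Zhang, Li, Sun, and Ji (2015) multiply the $n$ normalized activations by a random $k\times n$ matrix. This controls overfitting when $n$ exceeds the sample size $m$. However, every compressed feature still uses all $n$ neurons. The output weights must also have $\ell_1$ norm $O(\ln m)$, whereas the natural weights $c_j=f(a_j)$ are merely bounded.

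(2) **Uniform coresets.** For softmax attention, a subset of the neurons can be made accurate for every input in a ball. The known sizes are exponential in the product of the key norm and the input norm, which is about $B\sqrt d$ for Gaussian inputs (see Section 4).

We determine how far a normalized network with bounded output weights can be compressed under Gaussian inputs. Our matrix has one nonzero entry in each row, and we normalize again after applying it. The result is a network with only $k$ neurons, each carrying a bias. The main contributions are as follows.

(1) **A sharp threshold in every dimension.** For the networks of Zhang et al., the critical size is $e^I=(1+B^2/d)^{d/2}$, to first order in the exponent as $I\to\infty$. The lower bound covers every compression matrix. Up to a factor $d$ in the size, it also covers networks with freely chosen centres and sharpness and bounded output weights. Affine scores have a different, equally sharp threshold (Theorems 3.3 and 3.5).

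(2) **The error above the threshold.** Let $B\ge1$ and $k\ge e^{(1+\eta)B^2/2}$. For affine scores, the worst error over all widths and dimensions has the order of an explicit function $H_B(k)$. For $k\ge e^{3B^2/2}$ this order is $e^{B^2}/k$, which is also the exact order for the networks of Zhang et al. in high dimension (Theorems 3.6 and 3.7).

(3) **Optimal regression.** The sample size has the same threshold $e^I$. For affine scores with $B\ge 1$ and $m\ge e^{(1+\eta)B^2/2}$, compressed least squares attains the dimension-free minimax rate (Theorem 3.8).

The main difficulty is the denominator. Treating the logarithm of each activation as a $2B$-Lipschitz function leads to the size $e^{2B^2}$, the fourth power of the correct dimension-free answer.

Section 2 gives the setting. Section 3 contains the estimates, Section 4 discusses related work, and Section 5 evaluates the bounds in several regimes. Section 6 concludes. The two hard examples are analysed in the appendices.

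## 2. Preliminaries on normalized networks and regression learning

We write $|\cdot|$ for the Euclidean norm, $\gamma$ for the standard Gaussian measure on $\mathbb R^d$, and $\Phi$ for the normal distribution function. The letters $C$ and $c_0$ denote positive absolute constants, and $c_\eta>0$ depends only on $\eta$. Their values may change from line to line.

Scores $u_1,\dots,u_n:\mathbb R^d\to\mathbb R$ define a *layer* $\phi$ and a set of networks:
$$F=\ln\sum_{j=1}^ne^{u_j},\qquad \phi_j=e^{u_j-F},\qquad \mathcal F=\Big\{N_c=\sum_{j=1}^nc_j\phi_j:\ |c_j|\le1\Big\}.$$
We consider three types of layer with *sharpness* $B$.

- **Distance layers:** $u_j(x)=b_j-B|x-a_j|$. Zhang et al. (2015) use $b_j=0$.
- **Affine layers:** $u_j(x)=b_j+\langle w_j,x\rangle$ with $|w_j|\le B$. These include attention heads with keys $w_j$, and normalized Gaussian radial basis networks of common bandwidth.
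- **Lipschitz layers:** every $u_j$ is $B$-Lipschitz. This type contains the other two.

Define
$$I=I(B,d)=\frac d2\ln(1+s),\qquad
\begin{cases}s=B^2/d&\text{for distance and Lipschitz layers},\\ s+s^2=B^2/d,\ s>0&\text{for affine layers}.\end{cases}\tag{1}$$
By concavity, $I(pB,d)\le p^2I(B,d)$ for $p\ge1$.

Let $\mathcal N_k$ be the set of all distance or affine networks with $k$ neurons and output weights in $[-1,1]$. Their centres, keys, biases and sharpness are unrestricted.

Let $\rho$ be a distribution on $\mathbb R^d\times[-1,1]$ with marginal $\rho_X$ and regression function $f_\rho$. We write $\|\cdot\|$ for the norm of $L^2(\rho_X)$, so the excess error of $f$ is $\|f-f_\rho\|^2$. The sample $\mathbf z$ consists of $m$ independent draws from $\rho$. **Unless stated otherwise, $\rho_X=\gamma$.**

A probability measure is *$\alpha$-strongly log-concave* if its density is $e^{-\alpha|x|^2/2-W(x)}$ with $W:\mathbb R^d\to(-\infty,\infty]$ convex. We use five known facts.

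**(F1)** (Stam, 1959.) A probability density $g$ on $\mathbb R^d$ with finite second moment and $J(g)=4\int|\nabla\sqrt g|^2<\infty$ satisfies $\int g\ln g\le\frac d2\ln\frac{J(g)}{2\pi ed}$.

**(F2)** (See Bakry, Gentil, & Ledoux, 2014, Chapter 5.) If $\nu$ is $\alpha$-strongly log-concave and $u$ is $B$-Lipschitz, then for $\theta\ge0$ and $p\ge1$,
$$\nu(u\ge \mathbf E_\nu u+\theta)\le e^{-\alpha\theta^2/(2B^2)},\qquad \|e^u\|_{L^p(\nu)}\le e^{(p-1)B^2/(2\alpha)}\,\mathbf E_\nu e^u.$$

**(F3)** (Prékopa, 1973; Caffarelli, 2000.) Every one-dimensional marginal of a 1-strongly log-concave measure is the image of $N(0,1)$ under a nondecreasing 1-Lipschitz map.

**(F4)** (Koltchinskii, 2011, Section 5.1.) Let $\mathcal G$ be a closed convex set of $[-1,1]$-valued functions in a $k$-dimensional space. The least squares estimator over $\mathcal G$ has expected excess error at most $\inf_{g\in\mathcal G}\|g-f_\rho\|^2+Ck/m$.

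**(F5)** (Goldberg & Jerrum, 1995; van der Vaart & Wellner, 1996.) Suppose a class of $\pm1$-valued functions is defined by a Boolean formula in $r$ polynomial inequalities of degree at most 4 in $P$ parameters. Then its VC dimension $D$ is at most $CP\ln(2r)$. Moreover, for any points $x_i$, reals $\alpha_i$ and independent uniform signs $\epsilon_i$, we have $\mathbf E\sup_h\sum_i\epsilon_i\alpha_ih(x_i)\le C\sqrt D\,|\alpha|$.

## 3. Compressed networks and the regression algorithm

Let $q$ be a probability vector with positive entries. Draw $j_1,\dots,j_k$ independently from $q$, and let $A$ be the $k\times n$ matrix whose $i$th row is $e_{j_i}^T/q_{j_i}$. Put
$$\varphi_i=\frac{(A\phi)_i}{\sum_l(A\phi)_l},\qquad N_c^A=\sum_{i=1}^kc_{j_i}\varphi_i,\qquad \mathcal G_k=\Big\{\sum_{i=1}^k\beta_i\varphi_i:\ |\beta_i|\le1\Big\}.$$
The old denominator cancels, so $\varphi$ is the layer with scores $u_{j_i}-\ln q_{j_i}$. It has the same type and sharpness as $\phi$. The compressed estimator $g_{\mathbf z}$ is the least squares estimator over $\mathcal G_k$. Our choices of $q$ depend on the layer and on $\rho_X$, but not on $c$ or on the sample.

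We begin with an importance sampling estimate in the spirit of Chatterjee and Diaconis (2018).

**Lemma 3.1.** *Let $(L_i,\zeta_i)$, $i\le k$, be independent copies of $(L,\zeta)$, where $L>0$, $\mathbf EL=1$, and $\zeta$ lies in the unit ball of a Hilbert space. Then*
$$\mathbf E\Big|\frac{\sum_iL_i\zeta_i}{\sum_iL_i}-\mathbf EL\zeta\Big|^2\le32\,\mathbf E\min(L,L^2/k).$$

**Proof.** Let $\mathbf e$ be the error, $R=\frac1k\sum_i L_i(\zeta_i-\mathbf EL\zeta)$ and $D=\frac1k\sum_i L_i-1$. Then $|\mathbf e|\le2$ and $\mathbf e=R-\mathbf eD$.

Split $R=R_1+R_2$ and $D=D_1+D_2$ into the centred contributions of the terms with $L_i\le k$ and with $L_i>k$. Put $h_1=\mathbf E[L^2;L\le k]/k$, $h_2=\mathbf E[L;L>k]$ and $S_l=|R_l|+2|D_l|$. Independence gives $\mathbf ES_1^2\le16h_1$, and the triangle inequality gives $\mathbf ES_2\le8h_2$. Finally, $|\mathbf e|\le S_1+\min(2,S_2)$, so $|\mathbf e|^2\le2S_1^2+4S_2$. □

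Apply the lemma at each $x$, with $j\sim q$, $L=\phi_j(x)/q_j$ and $\zeta=c_j$. For every $\rho_X$ and every $N_c\in\mathcal F$, this gives
$$\mathbf E_A\|N_c^A-N_c\|^2\le32\Delta_k(q),\qquad \Delta_k(q):=\sum_j\mathbf E\min\Big(\phi_j,\frac{\phi_j^2}{kq_j}\Big).\tag{2}$$
The bound also holds for vector output weights of norm at most 1, as in attention.

### 3.1. The compression threshold

For a finite family $\psi=(\psi_j)$ of nonnegative functions, put $\mathcal J(\psi)=4\sum_j\mathbf E|\nabla\sqrt{\psi_j}|^2$. Part (a) of the next lemma is a form of Efroimovich's (1979) inequality.

**Lemma 3.2.** *(a) Suppose each $\sqrt{\psi_j}$ is Lipschitz and $\sum_j\psi_j\le1$. Put $M=\sum_j\mathbf E\psi_j>0$ and $\omega=\sum_j\mathbf E[\psi_j|X|^2]/(dM)$. Then*
$$\frac1M\sum_j\mathbf E\,\psi_j\ln\frac{\psi_j}{\mathbf E\psi_j}\le\frac d2\Big[\ln\Big(2-\omega+\frac{\mathcal J(\psi)}{dM}\Big)+\omega-1\Big].$$
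*(b) Every layer of sharpness $B$ satisfies $\mathcal J(\phi)\le ds$ and $\sum_j\mathbf E\,\phi_j\ln(\phi_j/\mathbf E\phi_j)\le I$.*

**Proof.** (a) Discard the $\psi_j$ that vanish identically. Let $f=\psi_j/\mathbf E\psi_j$, and let $g$ be the Lebesgue density of $f\,d\gamma$. Integration by parts gives
$$J(g)=4\mathbf E|\nabla\sqrt f|^2+2d-\mathbf E f|X|^2.$$
By (F1),
$$\mathbf Ef\ln f\le\frac d2\ln\frac{J(g)}d+\frac12\big(\mathbf Ef|X|^2-d\big).$$
Average over $j$ with weights $\mathbf E\psi_j/M$, and use concavity of the logarithm.

(b) Since $\nabla F=\sum_j\phi_j\nabla u_j$,
$$\mathcal J(\phi)=\mathbf E\sum_j\phi_j|\nabla u_j-\nabla F|^2\le B^2-\mathbf E|\nabla F|^2.$$
This proves the first claim for Lipschitz layers. For affine layers we also have
$$\mathcal J(\phi)=\mathbf E\operatorname{tr}\nabla^2F=\mathbf E\langle X,\nabla F\rangle\le(d\,\mathbf E|\nabla F|^2)^{1/2}.$$
Hence $\mathcal J+\mathcal J^2/d\le B^2$, which means $\mathcal J\le ds$. The second claim is (a) with $M=\omega=1$. □

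Part (b) controls only a mean, whereas (2) requires a tail bound at the same level. The following theorem supplies it.

**Theorem 3.3.** *For $\eta,\varepsilon\in(0,1)$ there is $I_0(\eta,\varepsilon)$ with the following property. If $I\ge I_0$ and $k\ge e^{(1+\eta)I}$, then every layer of sharpness $B$, of any of the three types and any width, admits $q$ with $\Delta_k(q)\le\varepsilon$.*

**Proof.** Put $K=e^{(1+\eta/2)I}$, $\tau=\varepsilon/2$ and
$$T(q)=\sum_j\mathbf E[\phi_j;\ \phi_j>Kq_j].$$
Since $\Delta_k(q)\le T(q)+K/k$, it suffices to find $q$ with $T(q)\le\tau$. Let $s_0=e^{32/(\eta\tau)}$.

*Case 1: $s\le s_0$.* Let $p=(1+\eta/4)^{1/2}$ and $r_q=\sum_j\phi_j^pq_j^{1-p}$. The function $q\mapsto\mathbf E\ln r_q$ tends to infinity at the boundary of the simplex, so it has an interior minimizer $q$. Put
$$V_j=\phi_j^pq_j^{1-p}/r_q.$$
The Lagrange condition says that $\mathbf EV_j/q_j$ does not depend on $j$. Hence $\mathbf EV_j=q_j$.

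The family $V$ is a layer of the same type with sharpness $pB$, and for every $j$,
$$\ln r_q=p\ln(\phi_j/V_j)+(p-1)\ln(V_j/q_j).$$
Average this identity with weights $V_j$. The first term becomes nonpositive, so Lemma 3.2(b) applied to $V$ gives
$$\mathbf E\ln r_q\le(p-1)(1+\eta/4)I.$$

The function $\ln r_q=\ln\sum_je^{pu_j}q_j^{1-p}-pF$ is $2pB$-Lipschitz. Also, pointwise,
$$\sum_j\phi_j\mathbf 1\{\phi_j>Kq_j\}\le\min(1,r_qK^{1-p}).$$
With $\theta=(p-1)\eta I/8$, (F2) therefore yields
$$T(q)\le e^{-\theta}+e^{-\theta^2/(8p^2B^2)}.$$
By (1), $B^2\le2(1+s_0)^2I$. Thus the right side is at most $\tau$ for large $I$.

*Case 2: $s>s_0$.* Take $q_j=\mathbf E\phi_j$ and suppose that $T(q)>\tau$. Put
$$\psi_j=\big(\sqrt{\phi_j}-\tfrac12\sqrt{Kq_j}\big)_+^2.$$
Then $\psi_j\ge\phi_j/4$ on $\{\phi_j>Kq_j\}$. In Lemma 3.2(a) we therefore have $M\ge\tau/4$, $\omega\le4/\tau$ and $\mathcal J(\psi)\le\mathcal J(\phi)\le ds$.

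Markov's inequality gives $\gamma(\psi_j>0)\le4/K$. By Jensen's inequality, the left side in Lemma 3.2(a) is at least $\ln(K/4)$. Consequently,
$$\ln\frac K4\le\frac d2\Big[\ln\Big(2+\frac{4s}\tau\Big)+\frac4\tau\Big]\le I+\frac{4d}\tau\le\Big(1+\frac\eta4\Big)I,$$
where the last step uses $d=2I/\ln(1+s)$. This is false for large $I$. □

The theorem also applies to distance networks on any metric space, provided the input is a 1-Lipschitz image of a standard Gaussian vector in $\mathbb R^d$. Indeed, composing the scores with that map gives a Lipschitz layer.

For the converse we need a layer with many disjoint regions, each dominated by one neuron. We also need a complexity bound for $\mathcal N_k$. Both are proved in Appendix A.

**Lemma 3.4.** *(a) For $\eta\in(0,1)$ there is $\delta_\eta>0$ such that the following holds for all $B$ and $d$. There are a distance layer with zero biases and an affine layer, both of sharpness $B$, each admitting disjoint sets $U_j$ with*
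$$\phi_j\ge\tfrac34\ \text{on }U_j,\qquad\gamma(U_j)\le\beta:=e^{1-(1-\eta/2)I},\qquad\sum_j\gamma(U_j)\ge\delta_\eta.$$
*Here $I$ is the value in (1) for the respective type.*

*(b) For any points $x_i$, reals $\alpha_i$ and independent uniform signs $\epsilon_i$,*
$$\mathbf E\sup_{g\in\mathcal N_k}\sum_i\epsilon_i\alpha_ig(x_i)\le C\sqrt{kd\ln(2k)}\,|\alpha|.$$

**Theorem 3.5.** *Let $\eta\in(0,1)$ and $I\ge I_0(\eta)$. Each layer of Lemma 3.4(a) has the following properties.*

*(a) For every linear space $\mathcal V\subset L^2(\gamma)$ of dimension $k\le e^{(1-\eta)I}$, some $N_c\in\mathcal F$ satisfies $\inf_{g\in \mathcal V}\|N_c-g\|^2\ge c_\eta$.*

*(b) If $kd\le e^{(1-\eta)I}$, some $N_c\in\mathcal F$ satisfies $\inf_{g\in\mathcal N_k}\|N_c-g\|^2\ge c_\eta$.*

**Proof.** Let the $c_j$ be independent uniform signs, and put $T_c=\sum_jc_j\mathbf 1_{U_j}$. On $U_j$ we have $c_jN_c\ge\frac12$. Hence $\langle N_c,T_c\rangle\ge\delta_\eta/2$, while $\|T_c\|,\|N_c\|\le1$.

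(a) Let $\Pi$ be the orthogonal projection onto $\mathcal V$. The indicators are orthogonal, so $\mathbf E_c\|\Pi T_c\|^2=\sum_j\|\Pi\mathbf 1_{U_j}\|^2\le\beta k$. Thus
$$\mathbf E_c\|N_c-\Pi N_c\|\ge\mathbf E_c\langle N_c,T_c-\Pi T_c\rangle\ge\delta_\eta/2-\sqrt{\beta k}.$$

(b) Discard null sets $U_j$, and let $X_j\sim\gamma(\cdot\mid U_j)$. Then $\langle g,T_c\rangle$ is the expectation over the $X_j$ of $\sum_jc_j\gamma(U_j)g(X_j)$. Since $\sum_j\gamma(U_j)^2\le\beta$, Lemma 3.4(b) gives
$$\mathbf E_c\inf_{g\in\mathcal N_k}\|N_c-g\|\ge\delta_\eta/2-\mathbf E_c\sup_{g\in\mathcal N_k}\langle g,T_c\rangle\ge\delta_\eta/2-C\sqrt{\beta kd\ln(2k)}.$$
In both parts, the subtracted term tends to zero as $I\to\infty$. □

### 3.2. The dimension-free approximation error

Let $Z\sim N(0,1)$ and $\Lambda=e^{BZ-B^2/2}$. For real $k>0$ define
$$H_B(k)=\mathbf E\min\Big(\Lambda,\frac{\Lambda^2}k\Big)=\Phi(-t)+\frac{e^{B^2}}k\Phi(t-B),\qquad t=\frac{\ln k}B-\frac B2.\tag{3}$$
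The function $H_B(k)$ decreases in $k$, while $kH_B(k)$ increases.

**Theorem 3.6.** *(a) Let $\rho_X$ be any 1-strongly log-concave measure. For all $B,d,n,k$, every affine layer admits $q$ with*
$$\Delta_k(q)\le8H_B(k).$$

*(b) Let $\rho_X=\gamma$, $B\ge1$, $d\ge\max(1600B^6,2\ln k)$ and $1\le p\le2$. Every distance layer admits $q$ with*
$$\Delta_k(q)\le4k^{1-p}e^{p(p-1)B^2/2}.$$

**Proof.** (a) Let $\nu$ be 1-strongly log-concave and $L=e^{u_j}/\mathbf E_\nu e^{u_j}$. We first show that every differentiable convex Lipschitz function $\chi$ satisfies
$$\mathbf E_\nu\chi(L)\le\mathbf E\chi(\Lambda).\tag{4}$$
By (F3) we may write $L=e^{h(Z)}$, with $h$ nondecreasing and $B$-Lipschitz. The ratio $\Lambda/L$ is nondecreasing in $Z$, and both variables have mean 1. Hence, for some $z_0$, we have $\Lambda\le L$ when $Z\le z_0$ and $\Lambda\ge L$ when $Z\ge z_0$. Therefore
$$\chi(\Lambda)-\chi(L)\ge\chi'(L)(\Lambda-L)\ge\chi'(e^{h(z_0)})(\Lambda-L).$$
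Taking expectations proves (4).

Next we remove the denominator by slicing along its convex sublevel sets. For $\ell\in\mathbb R$ put
$$S_\ell=\{F\le\ell\},\qquad v(\ell)=\rho_X(S_\ell),\qquad \pi_j(\ell)=e^{-\ell}\int_{S_\ell}e^{u_j}\,d\rho_X.$$
All integrals in $\ell$ are restricted to $\{v>0\}$. The conditional measure $\nu_\ell=\rho_X(\cdot\mid S_\ell)$ is 1-strongly log-concave. With $L_{j,\ell}=e^{u_j}/\mathbf E_{\nu_\ell}e^{u_j}$, we have, almost everywhere,
$$\phi_j=\int e^{u_j-\ell}\mathbf 1_{S_\ell}\,d\ell=\int\frac{\pi_j(\ell)}{v(\ell)}\mathbf 1_{S_\ell}L_{j,\ell}\,d\ell.\tag{5}$$

The sum $\sum_j\pi_j$ is the density of $F(X)+E$, where $E$ is an independent standard exponential variable. Since $v$ is the distribution function of $F(X)$, we have $\mathbf P\{v(F(X)+E)\le y\}\le y$ for all $y\geq0$. Thus
$$\sum_j\int\pi_jv^{-1/2}\,d\ell\le2.\tag{6}$$
Take $q_j$ proportional to $\int\pi_jv^{-1/2}d\ell$. By (6),
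$$kq_j\ge\int\frac{\pi_j}v\cdot\frac{k\sqrt v}2\,d\ell.\tag{7}$$

The function $\Psi(a,b)=a^2/(a+b)$ is convex and homogeneous of degree one, hence subadditive. It decreases in $b$, and $\Psi(a,b)\le\min(a,a^2/b)\le2\Psi(a,b)$. Using (5) and (7), and then (4), we obtain
$$\begin{aligned}
\mathbf E\Psi(\phi_j,kq_j)&\le\int\pi_j\,\mathbf E_{\nu_\ell}\Psi\big(L_{j,\ell},k\sqrt v/2\big)\,d\ell\\
&\le\int\pi_j\,H_B\big(k\sqrt v/2\big)\,d\ell\le2H_B(k)\int\pi_jv^{-1/2}\,d\ell.
\end{aligned}$$
Summing over $j$ and applying (6) proves (a).

(b) Let $D_j$ be the ball of radius $r=\sqrt d/10$ about $a_j$. Inside $D_j$, replace $|x-a_j|$ by $(|x-a_j|^2+r^2)/(2r)$, and denote the resulting objects by $\tilde u_j,\tilde F,\tilde\phi_j$. The new scores are $B$-Lipschitz and satisfy $\tilde u_j\le u_j$. Hence $\phi_j\le\tilde\phi_j$ outside $D_j$.

Each $\tilde u_j+B|x|^2/(2r)$ is convex, and therefore so is $\tilde F+B|x|^2/(2r)$. Put $M=\mathbf Ee^{-p\tilde F}$. The measure $d\nu=M^{-1}e^{-p\tilde F}d\gamma$ is $\alpha$-strongly log-concave with $\alpha=1-1/(2B^2)$. By (F2) and Hölder's inequality,
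$$\begin{aligned}
\sum_j\|\tilde\phi_j\|_{L^p(\gamma)}&=M^{1/p}\sum_j\|e^{\tilde u_j}\|_{L^p(\nu)}\\
&\le e^{(p-1)B^2/(2\alpha)}M^{1/p-1}\mathbf Ee^{-(p-1)\tilde F}\le e^{(p-1)B^2/(2\alpha)}.
\end{aligned}$$
Take $q_j$ proportional to $\|\tilde\phi_j\|_{L^p(\gamma)}$ and use $\min(a,a^2/b)\le a^pb^{1-p}$. The complements of the balls contribute to $\Delta_k(q)$ at most
$$k^{1-p}\Big(\sum_j\|\tilde\phi_j\|_{L^p(\gamma)}\Big)^p\le e\,k^{1-p}e^{p(p-1)B^2/2}.$$

A volume bound gives $\gamma(D_j)\le(e/100)^{d/2}$. Since $\ln\phi_j$ is $2B$-Lipschitz, (F2) gives $\|\phi_j\|\le e^{2B^2}\mathbf E\phi_j$. By Cauchy–Schwarz, the balls contribute at most $e^{2B^2}(e/100)^{d/4}\le e^{-d/2}\le1/k$. □

The matching lower bound allows approximants of any depth, with unbounded weights, whose first layer has $k$ affine or distance units. It is proved in Appendix B.

**Theorem 3.7.** *Let $B\ge1$, $\eta\in(0,1)$ and $k\ge e^{(1+\eta)B^2/2}$. In some dimension $d\ge\max(1600B^6,2\ln k)$, there are an affine layer and a distance layer with zero biases, both of sharpness $B$, each with the following properties.*

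*(a) Every $k$-dimensional linear space is at squared distance at least $c_\eta H_B(k)$ from some $N_c\in\mathcal F$.*

*(b) Some $N_c\in\mathcal F$ is at squared distance at least $c_\eta H_B(k)$ from every measurable function of $|x|$ and $k$ linear forms in $x$.*

### 3.3. The excess error

Put
$$\mathcal A=\inf_{f\in\mathcal F}\|f-f_\rho\|^2,\qquad R_B(m)=\min_{k\in\mathbb N}\{H_B(k)+k/m\}.$$
Combining (2) with (F4) gives
$$\mathbf E\|g_{\mathbf z}-f_\rho\|^2\le2\mathcal A+64\Delta_k(q)+Ck/m,\tag{8}$$
where the expectation is over $A$ and $\mathbf z$.

The *minimax error* of a layer is $\inf_{\hat f}\sup_\rho\mathbf E\|\hat f-f_\rho\|^2$. The supremum is over all $\rho$ with $\rho_X=\gamma$ and $f_\rho\in\mathcal F$, and the estimator may know the layer.

**Theorem 3.8.** *Let $\eta,\varepsilon\in(0,1)$.*

*(a) Let $I\ge I_0(\eta,\varepsilon)$, $k=\lceil e^{(1+\eta)I}\rceil$ and $m\ge e^{(1+2\eta)I}$. For every layer of sharpness $B$, a suitable $q$ gives $\mathbf E\|g_{\mathbf z}-f_\rho\|^2\le2\mathcal A+\varepsilon$. For distance or affine layers and $m\ge d\,e^{(1+2\eta)I}$, the same bound holds for an estimator that does not know the layer.*

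*(b) If $I\ge I_0(\eta)$ and $m\le e^{(1-\eta)I}$, the layers of Lemma 3.4(a) have minimax error at least $c_\eta$.*

*(c) For every affine layer and every 1-strongly log-concave $\rho_X$, suitable $q$ and $k$ give $\mathbf E\|g_{\mathbf z}-f_\rho\|^2\le2\mathcal A+CR_B(m)$.*

*(d) If $B\ge1$ and $m\ge e^{(1+\eta)B^2/2}$, some affine layer of sharpness $B$, in some dimension, has minimax error at least $c_\eta R_B(m)$.*

**Proof.** The first claim of (a) follows from (8) and Theorem 3.3. Part (c) follows from (8) and Theorem 3.6(a).

For the second claim of (a), minimize the empirical square error over $\mathcal N_k$ to within $1/m$. Symmetrization, contraction and Lemma 3.4(b) bound the expected sample error by $C\sqrt{kd\ln(2k)/m}$, which tends to zero as $I\to\infty$. Since $N_c^A\in\mathcal N_k$, Theorem 3.3 controls the approximation error.

For (b), take independent uniform signs $c_j$. Given $X$, draw an index $j$ with probability $\phi_j(X)$ and set $Y=c_j$. Then $f_\rho=N_c$. Even if the learner sees these indices, at most $m$ signs are revealed, and the others remain independent and uniform. The conditional expected error at $x$ is therefore at least the sum of $\phi_j(x)^2$ over unrevealed $j$. Integrating gives the lower bound $\frac9{16}(\delta_\eta-m\beta)$, and $m\beta\to0$.

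Part (d) is proved in Appendix B. □

## 4. Related work

### 4.1. Comparison with compressed regression

The projection bounds of Maillard and Munos (2009) and Zhang et al. (2015) are proportional to $|c|^2/k$, and $|c|^2$ can equal $n$ on $\mathcal F$. Our bounds do not involve $n$, remove neurons from the denominator, and have matching lower bounds.

Their bounds hold for every input distribution, whereas ours do not. Some assumption is unavoidable for bounded weights. If the input is uniform on $n$ distant centres, the activations are almost disjoint indicators and the dimension must be proportional to $n$.

### 4.2. Comparison with coresets and sparsification

Kochetkova et al. (2025) and Carrell et al. (2025) compress attention by discrepancy and thinning methods. Liberty, Andoni, and Kleiner (2026) obtain uniform error $\varepsilon$ with $O(\sqrt d\,e^{R+o(R)}/\varepsilon)$ keys, where $R$ bounds the product of the key and query norms. A Gaussian query has $R\approx B\sqrt d$.

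A uniform guarantee is stronger than a mean square one, and their dependence on $\varepsilon$ is better for fixed $d$. In exchange, our exponent for affine layers is at most $\frac12\min(B^2,B\sqrt d)$, and it is exact. Gaussian query models are used for cache compression by Devoto, Jeblick, and Jégou (2025).

De, Nadimpalli, O'Donnell, and Servedio (2024) and Nadimpalli (2026) prove dimension-free sparsification theorems for suprema of Gaussian processes. They approximate the largest score, with error relative to the Gaussian width. Here we approximate the normalized output for arbitrary bounded weights, and the Gaussian width of the keys is unrestricted.

### 4.3. Origins of the methods

The link between sampling cost and information density is due to work on channel resolvability (Han & Verdú, 1993) and importance sampling (Chatterjee & Diaconis, 2018). The vectors $q$ in Case 1 of Theorem 3.3 and in Theorem 3.6(b) are the Augustin and Sibson means (see Csiszár, 1995). Comparison (4) is a special case of one used by Gopi, Lee, and Liu (2022). Appendix A uses a random coding construction, and Appendix B uses Derrida's (1981) random energy model.

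The additional steps here are those that control the denominator without loss in the exponent. They are the tilting and truncation in Theorem 3.3, and the slicing and change of measure in Theorem 3.6.

## 5. Examples and analysis

Table 1 evaluates the threshold (1). The two types of layer agree in high dimension. In fixed dimension, affine layers need only the square root of the number of neurons required by distance layers.

**Table 1.** Critical number of neurons or samples, to first order in the exponent.

| Regime | Distance layers | Affine layers |
|---|---|---|
| $B\to\infty$, $B^2=o(d)$ | $e^{B^2/2}$ | $e^{B^2/2}$ |
| $B^2=d\to\infty$ | $2^{d/2}$ | $\big(\frac{1+\sqrt5}2\big)^{d/2}$ |
| $d$ fixed, $B\to\infty$ | $B^d$ | $B^{d/2}$ |

For $B\ge1$, formula (3) shows a second transition at $k=e^{3B^2/2}$:
$$H_B(k)\asymp\begin{cases}e^{-t^2/2}\Big(\dfrac1{1+t}+\dfrac1{1+B-t}\Big),&B^2/2\le\ln k\le3B^2/2,\\[2mm] e^{B^2}/k,&\ln k\ge3B^2/2.\end{cases}$$
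Thus the classical rate $1/k$ begins only at the cube of the critical size. Taking $p=\min(2,1+t/B)$ in Theorem 3.6(b) gives the same exponential factors for distance layers in high dimension.

For regression, $R_B(m)\asymp e^{B^2/2}/\sqrt m$ when $\ln m\ge2B^2$. When $B^2/2\le\ln m\le2B^2$, the rate equals $\exp\{-\frac12(\sqrt{2\ln m}-B)^2\}$ within a factor $O(B)$.

## 6. Conclusions

Under Gaussian inputs, the worst-case size of a normalized network with bounded output weights is governed by its sharpness and input dimension, and not by its width. Sampling and renormalizing attain the exact compression exponent, and least squares on the sampled neurons attains the exact sample exponent.

Below the threshold we have proved only a positive lower bound on the error. Its limiting value remains open, as does the exact error near the threshold.

## Appendix A. Proof of Lemma 3.4

**Proof.** (a) Define $\kappa>1$ by $\kappa^{-4}=1-\eta/2$. Put $\sigma=s/\kappa^4$, $r=\sqrt{d/\sigma}$ and
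$$\Omega=\{a:\ (1-2/d)(r^2+d)\le|a|^2\le\kappa^2(r^2+d)\}.$$
Let the centres $a_j$ form a Poisson process on $\Omega$ whose intensity is the reciprocal of the volume of a ball of radius $r$.

For the distance layer use the kernel $e^{-B|x-a_j|}$, noting that $Br=\kappa^2d$. For the affine layer use $e^{-\kappa\sigma|x-a_j|^2/2}$. After normalization, this kernel has keys $w_j=\kappa\sigma a_j$, and
$$|w_j|^2\le\kappa^4d(\sigma+\sigma^2)\le d(s+s^2)=B^2.$$
Both kernels decrease with distance. At distance $yr$ with $y\ge1$, each is at most $y^{-\kappa d}$ times its value at distance $r$.

Let $U_j=\{x:|x-a_j|\le r,\ \phi_j(x)\ge\frac34\}$. These sets are disjoint. By Chernoff's bound and the definition of $\Omega$,
$$\gamma(U_j)\le e^{\sigma r^2/2}\,\mathbf Ee^{-\sigma|X-a_j|^2/2}=(1+\sigma)^{-d/2}\exp\Big\{\frac d2\Big(1-\frac{|a_j|^2}{r^2+d}\Big)\Big\}\le e^{1-I/\kappa^4}=\beta.$$

Let $Y$ be uniform in the unit ball and independent of $X$. Let $(\Gamma_i)$ be a unit-rate Poisson process on $(0,\infty)$. For fixed $x$, the numbers $(|x-a_j|/r)^d$ can be realized as a subset of such a process. The Mecke formula and the kernel bound give
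$$\mathbf E\sum_j\gamma(U_j)\ge\mathbf P(X+rY\in\Omega)\;\mathbf P\Big(\sum_i\Gamma_i^{-\kappa}\le\frac13\Big).\tag{9}$$

The second factor is positive and depends only on $\kappa$. To see this, choose $T$ with $T^{1-\kappa}/(\kappa-1)\le\frac16$. With probability $e^{-T}$ there is no point in $(0,T]$. By Markov's inequality, the remaining sum is at most $\frac13$ with probability at least $\frac12$.

For the first factor, $X+rY$ lies in $\Omega$ whenever
$$d\le|X|^2\le\kappa d,\qquad|Y|^2\ge1-2/d,\qquad0\le\langle X,Y\rangle\le(\kappa-1)\sqrt d.$$
This event does not involve $r$. Its probability is positive for every $d$ and tends to $(1-e^{-1})/4$ as $d\to\infty$. Hence (9) is bounded below by some $\delta_\eta>0$, and some realization of the centres has the required properties.

(b) Let $G_j$ be independent standard Gumbel variables. Then $\phi_j(x)$ is the probability that $j$ maximizes $u_j(x)+G_j$. Also, each output weight in $[-1,1]$ is the mean of a random sign. Every $g\in\mathcal N_k$ is therefore an average of winner-take-all networks with $k$ neurons and outputs $\pm1$, with ties broken by index.

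After dividing distance scores by their sharpness, such a network has at most $k(d+2)$ parameters. A comparison of two affine scores is linear in the parameters. A comparison of two distance scores reduces, by squaring twice, to a bounded number of polynomial inequalities of degree at most 4. Thus (F5) applies to each type with $O(k^2)$ inequalities. Averaging functions does not increase the supremum in (b). □

## Appendix B. Proofs of Theorems 3.7 and 3.8(d)

Let $d=n$ be even and $u_j(x)=Bx_j$. By symmetry, the Gram matrix of the $\phi_j$ has eigenvalue $1/n$ on constant vectors. On their orthogonal complement its eigenvalue is
$$\lambda=\frac{\mathbf E|\phi|^2-1/n}{n-1}\le\frac{\mathbf E|\phi|^2}n\le\frac1n.$$
Put $\xi(x_1)=\mathbf E[\phi_1\mid x_1]$. Let $\xi_0$ be $\xi$ minus its orthogonal projection onto the span of $1$ and $x_1$.

**Lemma B.1.** *There is an absolute $n_0$ such that, for $B\ge1$, $\eta\in(0,1)$ and even $n\ge\max(n_0,e^{(1+\eta)B^2/2})$,*
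$$c_0\eta H_B(n)\le n\|\xi_0\|^2\le n\lambda\le\mathbf E|\phi|^2\le32H_B(n).$$

**Proof.** The last inequality is Lemma 3.1 with $L_j=e^{Bx_j-B^2/2}$ and independent uniform signs $\zeta_j$. The third was noted above.

For the second, fix signs with $\sum_jc_j=0$ and put $T=\sum_jc_j\xi_0(x_j)$. Symmetry gives $\mathbf E[N_c\mid x_j]=c_j(n\xi(x_j)-1)/(n-1)$. Hence
$$\langle N_c,T\rangle\ge\|T\|^2=n\|\xi_0\|^2,\qquad\|N_c\|^2=n\lambda.\tag{10}$$
Cauchy–Schwarz now proves the second inequality.

For the first, Jensen's inequality gives $\xi\ge L_1/(L_1+n)$. Moreover, $\mathbf E\xi=1/n$ and $0\le\mathbf Ex_1\xi=B\,\mathbf E\phi_1(1-\phi_1)\le B/n$. Therefore
$$n^2\|\xi_0\|^2\ge W-(1+B^2),\qquad W:=\mathbf E\Big(\frac{n\Lambda}{\Lambda+n}\Big)^2.$$
We claim that $W\ge1.2(1+B^2)$. Since $W$ increases with $n$ and $n\ge e^{B^2/2}$, we have $W\ge\frac14e^{B^2}\Phi(-B)$. This proves the claim for $B$ above an absolute constant $B_0$. On $[1,B_0]$, Dini's theorem shows that $W$ tends uniformly to $e^{B^2}\ge1.35(1+B^2)$ as $n\to\infty$. The claim follows by choosing $n_0$.

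Consequently,
$$n\|\xi_0\|^2\ge\frac W{6n}\ge\frac1{24}\Big(\frac{\mathbf E[\Lambda^2;\Lambda\le n]}n+n\,\mathbf P(\Lambda>n)\Big).$$
Put $t=(\ln n)/B-B/2\ge\eta B/2$. The estimate $\Phi(-y)\asymp e^{-y^2/2}/(1+y)$ for $y\ge0$ gives
$$\frac{n\,\mathbf P(\Lambda>n)}{\mathbf E[\Lambda;\Lambda>n]}=\frac{n\Phi(-t-B)}{\Phi(-t)}\asymp\frac{1+t}{1+t+B}\ge\frac\eta3.$$
This proves the first inequality. □

**Proof of Theorem 3.7.** Take $n=Qk$, where $Q$ is a large even integer depending only on $\eta$. Then Lemma B.1 applies, $d=n$ meets the stated dimension bound, and $H_B(n)\ge H_B(k)/Q$.

(a) For uniform random signs $c$, the mean squared distance from $N_c$ to a $k$-dimensional space is at least the sum of the $n-k$ smallest Gram eigenvalues. This sum is $(n-k)\lambda\ge c_\eta H_B(k)$.

(b) Use the balanced signs in (10). Let $P$ be an orthogonal projection of rank $k$ whose range contains the given linear forms. Let $\Pi$ denote conditional expectation given $(PX,|X|)$. It averages over the maps $O=P+R$, where $R$ is Haar orthogonal on $\ker P$ and zero on the range of $P$.

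Expand $\xi_0=\sum_{l\ge2}\hat\xi_lh_l$ in orthonormal Hermite polynomials. Then
$$\|\Pi T\|^2=\langle T,\Pi T\rangle=\sum_{l\ge2}\hat\xi_l^{\,2}\ \mathbf E\sum_{i,j}c_ic_jO_{ij}^l.$$
The entry $R_{ij}$ has mean zero, variance $(1-P_{ii})(1-P_{jj})/(n-k)$, and third absolute moment at most $Cn^{-3/2}$. Also, $\sum_{i,j}P_{ij}^2=\sum_iP_{ii}=k$.

Since $\sum_ic_i=0$, the inner expectation for $l=2$ is at most $k+k^2/(n-k)$. For $l\ge3$, it is at most $\mathbf E\sum_{i,j}|O_{ij}|^3\le4k+C\sqrt n$. Hence $\|\Pi T\|^2\le CQ^{-1/2}\|T\|^2$. By (10),
$$\|N_c-\Pi N_c\|\ge\frac{\langle N_c,T-\Pi T\rangle}{\|T\|}\ge\|T\|-CQ^{-1/4}\|N_c\|.$$
By Lemma B.1, the right side is at least $\frac12\sqrt{c_0\eta H_B(n)}$ when $Q$ is large. This proves (b) for the affine layer.

Finally, take the distance layer with centres $ye_j$ and let $y\to\infty$. Its activations converge in $L^2(\gamma)$ to those above. Since $n$ is fixed, the networks converge uniformly over $c\in[-1,1]^n$. Both conclusions therefore persist for large $y$, with a smaller $c_\eta$. □

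**Proof of Theorem 3.8(d).** Let $k_*>0$ solve $k_*=mH_B(k_*)$, and put $k_0=e^{B^2/2}$. For $k\ge k_0$ we have $kH_B(k)\ge k_0H_B(k_0)\ge k_0/2$. At $k=\frac12\sqrt{mk_0}$, this gives $mH_B(k)\ge mH_B(2k)\ge k$. Thus
$$2k_*\ge\sqrt{mk_0}\ge e^{(1+\eta/2)B^2/2}.$$
Let $n$ be the least even integer that is at least $\max(n_0,2k_*)$. Then $n\le Ck_*$, so
$$mH_B(n)\le n,\qquad R_B(m)\le H_B(n)+n/m\le CH_B(n).$$
Lemma B.1 applies with $\eta/2$ in place of $\eta$.

Take $c\in\{\pm\frac1{20}\}^n$, and let $Y=\pm1$ have conditional mean $N_c(X)$. Suppose two such vectors differ only in coordinate $j$. Bounding relative entropy by $\chi^2$-divergence, the relative entropy between the laws of their samples is at most
$$\frac43\cdot\frac m{100}\,\mathbf E\phi_j^2\le\frac{128}{300}\cdot\frac{mH_B(n)}n<\frac12.$$
By Pinsker's inequality, their total variation distance is at most $\frac12$. Under the uniform prior, every estimator thus misjudges each sign with probability at least $\frac14$.

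Project an arbitrary estimator $\hat f$ onto the span of the $\phi_j$, and call its coefficient vector $\hat c$. Then $\|\hat f-N_c\|^2\ge\lambda|\hat c-c|^2$. The Bayes error is therefore at least $n\lambda/1600\ge c_\eta H_B(n)$, which proves the claim. □
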